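# Annotation Buys Computation: The Labeling Cost of One-Pass Gaussian Multiple Instance Learning under a Planted Clique Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian multiple instance learning for whole-slide images, the Fisher information that patch annotations add to slide labels vanishes when tumor and normal patches are well separated. We show that annotations can be indispensable in this case for a computational reason. Consider $n$ patches of dimension $p$, with tumor fraction $\pi$, class separation $\Delta$, and a known normal-tissue distribution. Let $p$ and $1/\pi$ be powers of $n$ with $n\pi^2\ll p\ll n\pi$, and let $\Delta^2$ be a multiple of $\log n$ exceeding $2\log(1/\pi)$. Slide labels alone then give an F1 score tending to one. Under a bipartite planted clique hypothesis, however, every polynomial-time procedure that makes its annotation decisions in one pass has an F1 score tending to zero, unless it finds order $p/\Delta^2$ tumor patches. We also determine the budget that such procedures need. Write $B_0=p/\{\pi\Delta^4\log(n\pi/p)\}$. For a fixed number $K\ge2$ of annotation rounds, the sharp threshold is $2(\log^{(K)}n)^2B_0$, where $\log^{(K)}$ is the $K$-fold logarithm. The budget is of order $(\log n)^2B_0$ for one round, and of order $B_0$ for unlimited rounds.

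## 1. Introduction

A whole-slide image contains a very large number of patches, and a small metastasis occupies few of them. Slide-level diagnoses are comparatively cheap, while patch-level annotations take much of a pathologist's time. It is therefore important to know when annotations are needed, how many are needed, and how often the pathologist should be consulted.

Yu, Li, Zhou and Wang (2026) studied this issue in a Gaussian model for multiple instance learning (MIL). They compared a bag-based maximum likelihood estimator (BMLE), which uses slide labels only, with a subsampling-based estimator (SMLE), which adds one round of annotations. In their fixed-dimensional theory, the advantage of annotation disappears as the two classes separate. They left high dimensions and rare tumor patches open.

Related work covers parts of this setting. Li, Zhou and Wang (2024) showed that rare events slow down the EM algorithm, and that partial labels help. Fu and Ning (2026) obtained local minimax rates for two-stage sampling in imbalanced logistic regression, starting from an accurate labeled pilot. Diakonikolas, Kane and Ma (2024) proved that actively learning a rare Gaussian halfspace from a polynomial pool takes $p/\pi$ labels, up to logarithms. In their model, unlabeled features carry no information. Trade-offs between supervision and computation were established for statistical query algorithms by Yi et al. (2016), and for low-degree polynomials by Azar and Nadler (2024). Both concern sparse mixtures whose labels are not chosen by the learner. The closest reduction is that of Brennan and Bresler (2020), which concerns detection in unlabeled imbalanced sparse mixtures.

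None of these results determines the cost of selective annotation when the unlabeled patches already contain almost all the information. We solve this problem for one-pass designs, in the regime of Section 2 and under a hypothesis of Brennan and Bresler (2020). Three findings emerge.

1. With unlimited computation, no annotation is needed.
2. In polynomial time, order $p/\Delta^2$ tumor patches must be annotated, however they are selected.
3. The cost of finding them follows an iterated logarithm in the number of rounds. We obtain the exact constant for every fixed $K\ge2$, and the order for one round and for unlimited rounds.

The lower bounds allow nonlinear selection rules and arbitrary polynomial-time classifiers.

Section 2 describes the model. Section 3 presents the procedures and theorems. Sections 4 and 5 give concluding remarks and a significance statement. All proofs are in the Appendices.

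## 2. The Model and the Annotation Designs

Consider $N$ positive slides with $M$ patches each, and let $n=NM$. Following Yu et al. (2026), the patch labels $A_i$ are independent Bernoulli$(\pi)$ variables, and the features are Gaussian given the labels, with a common covariance. We treat the normal-tissue mean and covariance as known, as if negative slides were unlimited. After standardization,
$$X_i\mid A_i\sim N(A_i\theta,I_p),\qquad 1\le i\le n .$$
Let $\phi_\theta$ be the $N(\theta,I_p)$ density. Write $f_\theta=(1-\pi)\phi_0+\pi\phi_\theta$ and $P_\theta s=\int s\phi_\theta$. We impose the following conditions, with fixed and known exponents.

**(C1)** $\pi=n^{-\beta}$, $p=\lfloor n^\gamma\rfloor$ and $\Delta^2=2r\log n$, where $0<\beta<1$, $r>\beta$ and $\max(0,1-2\beta)<\gamma<1-\beta$.

**(C2)** $N=n^{\alpha+o(1)}$, where $\max(0,1-2\beta)<\alpha<1-\beta$.

Condition (C1) is assumed throughout. If $\gamma<1-2\beta$, the sample mean divided by $\pi$ already estimates $\theta$. If $\gamma>1-\beta$, there are far fewer tumor patches than dimensions. Condition (C2) says that a positive slide has many tumor patches, but far fewer than $\sqrt M$. It is used only for slide-level statements.

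The parameter space is $\Theta=\{\theta:\,|\|\theta\|^2-\Delta^2|\le1\}$. Lower bounds use the prior $\theta\sim N(0,\Delta^2I_p/p)$, which gives $\Theta$ probability tending to one. Define
$$\ell=\ell_1=\log n,\qquad \ell_{k+1}=\log\ell_k,\qquad L=\log(n\pi/p),\qquad T=\frac{p}{\Delta^4L},\qquad B_0=\frac T\pi .$$

A *one-pass design* examines the patches in order. Before seeing patch $i$, it chooses a rule $s_i:\mathbb R^p\to[0,1]$, using all earlier features and annotations. It then sees $X_i$ and requests $A_i$ with probability $s_i(X_i)$. It stops annotating once its *budget* is spent. At the end, it uses all $n$ feature vectors and all annotations to produce a patch classifier $\psi$ and a slide classifier $\Psi$, both binary. The design is *efficient* if its rules and classifiers are constructed and evaluated in polynomial time. We allow real arithmetic and Gaussian sampling.

A *$K$-round design* may first read any number of patches without annotating. It then uses at most $K$ rules in succession, switching at times of its choice. The subsampling scheme of Yu et al. (2026) has $K=1$ when its pilot is computed from slides set aside.

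The population F1 score is
$$F_1(\psi)=\frac{2\pi P_\theta\psi}{\pi+\pi P_\theta\psi+(1-\pi)P_0\psi}.$$
The slide-level advantage $\mathrm{Adv}(\Psi)$ is the absolute difference between the true and false positive rates of $\Psi$ on a new slide.

A procedure *succeeds* if $F_1\to1$ in probability, uniformly over $\Theta$. Under (C2), success also gives $\mathrm{Adv}\to1$: call a slide positive when $\psi$ flags more than $M\pi/2$ of its patches. A procedure *fails* if, in probability under the prior, $F_1\to0$ and, under (C2), $\mathrm{Adv}\to0$.

## 3. Methodology and Theory

### 3.1. Bag-based Estimation

Fix $\beta<r'<r''<r$. For a unit vector $u$, let $\psi_u(x)=1\{u^\top x>\sqrt{2r'\ell}\}$. Then $P_0\psi_u=o(\pi)$, so
$$u^\top\theta\ge\sqrt{2r''\ell}\quad\Longrightarrow\quad F_1(\psi_u)\to1. \tag{1}$$
Let $\widehat\theta^{\rm bag}$ maximize $\sum_i\log f_\theta(X_i)$ over a minimal $n^{-2}$-net of $\Theta$.

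**Theorem 1.** *Under (C1), $\|\widehat\theta^{\rm bag}-\theta\|^2=O_p\{p\ell/(n\pi)\}$ uniformly over $\Theta$. Hence $\psi_u$ with $u=\widehat\theta^{\rm bag}/\|\widehat\theta^{\rm bag}\|$ succeeds without annotation.*

The proof is in Appendix A.1. This rate is within a logarithm of the fully annotated rate $p/(n\pi)$. The net, however, is exponentially large.

### 3.2. Subsampling in Several Rounds

Choose $z$ so that a standard normal variable exceeds it with probability $\ell^3B_0/n$. Then $z^2=(2+o(1))L$. Given targets $v_1,\dots,v_K$, proceed as follows.

- In round 1, annotate every patch until $\lceil v_1T\rceil$ tumor patches are found. Let $u_1$ be the direction of their sum.
- In round $k\ge2$, annotate the patches with $u_{k-1}^\top X_i>z$ until $\lceil v_kT\rceil$ new tumor patches are found. Project their sum orthogonally to $u_{k-1}$, and let $u_k$ be its direction.
- Return $\psi_{u_K}$.

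**Theorem 2.** *Assume (C1) and fix $\varepsilon>0$. There is a constant $C$ such that, with suitable targets, this efficient design succeeds with*

*(a) one round and budget $C\ell^2B_0$;*

*(b) any fixed number $K\ge2$ of rounds and budget $(1+\varepsilon)\,2\ell_K^2B_0$;*

*(c) $O(\log^*n)$ rounds and budget $CB_0$.*

Here $\log^*n$ is the least $k$ with $\ell_k\le1$. The proof is in Appendix A.2. After $vT$ tumor patches have been found, selection raises the tumor rate by a factor of about $e^{\sqrt{2v}}$. Reaching the level $v$ cheaply thus requires a previous level of about $(\log v)^2/2$. Iterated logarithms also arise for bandits with few rounds (Agarwal et al., 2017).

### 3.3. Computational Lower Bounds

The design above discards every unannotated patch, which seems wasteful in view of Theorem 1. We now show that it is nevertheless optimal. We use the $k$-BPC conjecture of Brennan and Bresler (2020, Conjecture 2.3) in the following form.

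**Hypothesis PC.** Consider a binary matrix with $p$ columns, whose rows form $N_0$ bags of size $M_0$. Under $H_0$, the entries are independent fair bits. Under $H_1$, one row per bag and $k_0$ columns are chosen uniformly, and their common entries are set to one. Suppose that $p$ and $N_0M_0$ are polynomially related, $N_0=o(M_0)$ and $k_0=o(\sqrt p)$. Then the acceptance probabilities of any polynomial-time test under $H_0$ and $H_1$ differ by $o(1)$.

**Theorem 3.** *Assume (C1) and Hypothesis PC. There is a constant $c_*>0$ such that every efficient one-pass design fails if it stops annotating upon finding $J=\lfloor c_*p/\Delta^2\rfloor$ tumor patches.*

**Theorem 4.** *Assume (C1) and Hypothesis PC, and fix $\varepsilon\in(0,1)$. There is a constant $c>0$ such that an efficient one-pass design fails if it has*

*(a) one round and budget $c\,\ell^2B_0$;*

*(b) a fixed number $K\ge2$ of rounds and budget $(1-\varepsilon)\,2\ell_K^2B_0$; or*

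*(c) any number of rounds and budget $cB_0$.*

The proofs occupy Appendices B to D. These results have three consequences under their assumptions. First, every efficient method based on slide labels alone fails. This includes the EM algorithm with any efficient initialization and polynomially many iterations. Second, for $K\ge2$, the best efficient F1 score jumps from zero to one at $2\ell_K^2B_0$. Third, a second round reduces the budget by a factor of order $(\log n/\log\log n)^2$.

The main difficulty is that a reduction from planted clique does not know the labels, yet it must answer the design's requests. We give it $8J$ independent tumor patches, called *references*. Appendix B shows that unannotated patches remain computationally useless in their presence. Appendix C converts the references into the tumor patches that the design would have selected. It spends a constant number of references per patch, even when the selection rate is polynomially small. Appendix D bounds what a design can achieve when its unannotated patches are pure noise.

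## 4. Concluding Remarks

Several questions remain. First, Theorems 3 and 4 do not cover designs that return to annotate an earlier patch. Such designs raise a selective opening problem of the kind studied by Dwork et al. (2003). Second, we have not determined the constants in parts (a) and (c). Third, the upper bounds use the known normal-tissue distribution, although the lower bounds remain valid without that knowledge. Lastly, the theory requires $T$ to be large, so it is not a numerical prescription for a given feature dimension.

## 5. Significance Statement

Annotation is usually justified by a gain in statistical efficiency. For rare and well separated tumor patches in a high-dimensional Gaussian model, that criterion suggests annotating nothing. Under a planted clique hypothesis, an efficient learner that follows this advice can neither locate small metastases nor diagnose the slides that contain them. We quantify the annotation needed by one-pass designs, and show that a second round removes most of its cost.

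## Appendix A. Upper Bounds

Throughout, $c$ and $C$ are positive constants, $Z$ is a standard Gaussian vector or matrix, and "w.h.p." means with probability $1-o(1)$.

### A.1. Proof of Theorem 1

Let $\eta=\pi\phi_\theta/f_\theta$. Under $\phi_\theta$, the variable $\log(\pi\phi_\theta/\phi_0)$ has mean $(r-\beta)\ell+O(1)$ and variance $O(\ell)$. Thus $\eta\ge1/2$ w.h.p.

Take $\theta'\in\Theta$ with $\|\theta-\theta'\|=d$. The set $S=\{x:(x-\theta)^\top(\theta-\theta')\ge d\}$ has $\phi_\theta$-probability $\mathbb P\{N(0,1)\ge1\}$. On it, $\phi_{\theta'}\le e^{-d}\phi_\theta$. Therefore
$$H^2:=\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2\ge\int_S\frac{(f_\theta-f_{\theta'})^2}{4f_\theta}\ge\frac{\pi(1-e^{-d})^2}{4}\int_S\eta\phi_\theta\ge c\pi\min(1,d^2).$$
Moving $\theta$ to the nearest net point changes the sample law by $o(1)$ in total variation, so assume that $\theta$ is in the net. The likelihood of $\theta'$ is at least that of $\theta$ with probability at most $e^{-nH^2/2}$. A union bound over the $e^{O(p\ell)}$ net points gives the rate, and (1) gives success. ∎

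### A.2. Proof of Theorem 2

Write $j_k=\lceil v_kT\rceil$ and $a_k=u_k^\top\theta$. All targets below satisfy $1\le v_k=O(\ell^2)$, and all but the last are $o(\ell^2)$.

Selection along $u_{k-1}$ does not affect the orthogonal coordinates. The projected sum in round $k$ is therefore the projection of $j_k\theta+\sqrt{j_k}Z$. By induction, w.h.p. $a_k>0$ and
$$a_k^2=(1+o(1))\frac{j_k\Delta^4}{p+j_k\Delta^2}.$$
Indeed, before the last round this gives $a_k^2=(1+o(1))v_k/L=o(\Delta^2)$, so the next projection removes a negligible part of $\theta$. Taking $v_K=C_1\ell^2$ with $C_1$ large gives success by (1).

The normal tail function satisfies $\bar\Phi(z-a)\ge e^{za-a^2/2}\bar\Phi(z)$ for $a\ge0$. The number of annotations in round $k$ is a sum of $j_k\ge T$ independent geometric variables, and so concentrates. The total is w.h.p. at most
$$(1+o(1))B_0\Big\{v_1+\sum_{k<K}v_{k+1}e^{-(1-o(1))\sqrt{2v_k}}\Big\}.$$
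By the choice of $z$, only $o(n)$ patches are examined. The exceptional probabilities are polynomially small in each round, so $K=O(\log^*n)$ is allowed.

Part (a) is immediate. For (b), take $v_k=2(1+\varepsilon/2)\ell_{K+1-k}^2$ for $k<K$, which makes the sum $o(1)$. For (c), define $v_k=(\log v_{k+1})^2$ backwards, and stop at the first value below 100. This takes $O(\log^*n)$ steps, and the sum is at most $\sum_kv_k^{-1/3}=O(1)$. ∎

## Appendix B. Replacing Unannotated Patches by Noise

Fix $\delta>0$ so small that
$$\bar\pi:=n^{2\delta}\pi\le n^{-2\delta},\qquad \mathcal E:=n^{10\delta}(1+n\pi^2)\le pn^{-10\delta}.$$
Under (C2), also require $\mathcal E\le Nn^{-\delta}$. Note that $n\bar\pi^2\le pn^{-16\delta}$.

Draw $\theta$ from the prior. Given $\theta$, let $W$ consist of $8J$ independent $N(\theta,I_p)$ references. Let $U$ be a $3n\times p$ matrix. Under the *real law*, its rows are independent draws from $f_\theta$. Under the *noise law*, it is standard Gaussian and independent of $(\theta,W)$.

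**Proposition 1.** *Assume Hypothesis PC, and let $c_*$ be small enough. If a polynomial-time test of $(W,U)$ accepts with probability at most $e^{-\mathcal E}$ under the noise law, then it accepts with probability $o(1)$ under the real law.*

The two laws can be easy to distinguish, for example through the sample mean. This is why the test must have an exponentially small level. One-sided statements of this kind are studied through low-degree polynomials by Li (2026).

### B.1. A Centered Instance

The next lemma uses the Gaussianization of Ma and Wu (2015) and the rotations of Brennan and Bresler (2020), with random design matrices as in Bresler and Jiang (2023).

**Lemma 1.** *Split $3n$ indices into boundedly many groups of size at least $n^{1-2\delta}$. Let $\Gamma$ be the projection that averages within groups. Let $A\in\{0,1\}^{3n}$ be uniform subject to given group totals, each at most $\bar\pi$ times the group size. Independently, let $\theta'\sim N(0,\tau^2I_p)$ with $\tau^2\le\Delta^2/p$. Given the groups, the totals and $\tau$, a polynomial-time map sends $H_0$ to $Z$ and $H_1$ to $(A-\Gamma A)\theta'^\top+Z$. Its total variation errors are uniformly $o(1)$.*

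*Proof.* Use $N_0=\lfloor n^{1/2-\delta}\rfloor$, $M_0=\lceil n^{1/2+\delta}\rceil$ and $k_0=\lfloor\sqrt p/\ell\rfloor$. Let $\varphi_a$ be the $N(a,1)$ density. Replace each entry 1 by a draw from $\varphi_{1/\ell}$, and each entry 0 by a draw from the normalized $(2\varphi_0-\varphi_{1/\ell})_+$. Then apply a common Haar rotation to the rows. Up to error $o(1)$, this gives standard Gaussian noise. Under $H_1$, the chosen rows also have a common, uniformly oriented mean of squared norm $k_0/\ell^2$.

Cut the groups into blocks of sizes between $4M_0$ and $8M_0$. There are at most $N_0$ blocks, and we assign a bag to each. Draw $A^\circ$ with the law of $A$. For each block, form a matrix $H$ with $M_0$ independent columns. Each column is a uniform permutation of $A^\circ$ on the block, minus the group density.

Put $w=\bar\pi M_0+\ell$. By Bernstein's inequality for sampling without replacement, w.h.p. every block total is at most $Cw$ and within $C\sqrt{\ell w}$ of its mean. Each column $h$ then satisfies $\|h\|^2\le Cw$ and $\|\mathbb Ehh^\top\|\le C\ell w/M_0$.

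The matrix Chernoff inequality (Tropp, 2012) concerns independent positive semidefinite $d\times d$ matrices of norm at most $\rho$. Their sum has norm above $t$ with probability at most $d2^{-t/\rho}$, provided that $t$ is at least six times the norm of its mean. Hence $\|H\|^2\le C\ell w$ for all blocks w.h.p.

Draw a $\chi_p$ variable and set $\sigma=\tau\chi_p\ell/\sqrt{k_0}$. Since $w\le C\sqrt p\,n^{-7\delta}$, we have $\sigma\|H\|\le1$ w.h.p. Map each bag matrix $Y$ to
$$\sigma HY+(I-\sigma^2HH^\top)^{1/2}Z .$$
The resulting noise is standard Gaussian. Under $H_1$, the chosen row selects one column of $H$. Permuting $A^\circ$ within blocks preserves its law, so the signal is as claimed. ∎

### B.2. Proof of Proposition 1

We reveal a bounded number of projections of $U$, until the remainder has the form in Lemma 1. Successive Gaussian conditioning of this kind goes back to Bolthausen (2014).

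**Step 1: the decomposition.** First reveal $W$ and $\sum_iA_i$. At stage $j$ we have a partition of the rows with revealed label totals, a left projection $\Gamma_j$, and a right projection $\Pi_j$. Initially there is one group, $\Gamma_0=0$ and $\Pi_0=I$. For $j\ge1$, $\Gamma_j$ averages within the current groups. We maintain the following properties, conditionally on everything revealed.

- The vector $A$ is uniform subject to the totals.
- Independently, $\Pi_j\theta\sim N(m_j,\tau_j^2\Pi_j)$, with $\tau_j^2\le\Delta^2/p$.
- The unrevealed part of $U$ is $(I-\Gamma_j)(A\theta^\top+Z)\Pi_j$, with fresh noise $Z$.

To advance, let $u=m_j/\|m_j\|$. If $m_j=0$, take any unit vector in the range of $\Pi_j$. Reveal $a=a_j=u^\top\theta$, and set $\Pi_{j+1}=\Pi_j-uu^\top$. Now $\Pi_{j+1}\theta$ is centered.

The unrevealed column along $u$ is $(I-\Gamma_j)x$, where $x_i\sim\varphi_{aA_i}$. We generate $x_i$ through a bit $\omega_i$. Let $\mathbb P(\omega_i=1\mid A_i)=q_{A_i}$, and let $x_i$ have density $h_{\omega_i}$, where
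$$h_\omega=\varphi_0+\frac{\omega-q_0}{q_1-q_0}(\varphi_a-\varphi_0),\qquad (q_0,q_1)=\begin{cases}(n^{-\delta},\,1),&j=0,\\ (\tfrac12,\,\tfrac12+|a|\ell),&j\ge1.\end{cases}$$
Then $q_{A_i}h_1+(1-q_{A_i})h_0=\varphi_{aA_i}$. Step 2 deals with the small negative parts of $h_\omega$.

Reveal $\omega$ and $x$, split each group according to $\omega$, and reveal the new totals. The likelihood of $(\omega,x)$ depends on $A$ only through these totals, so $A$ is again conditionally uniform.

Finally, reveal $(\Gamma_{j+1}-\Gamma_j)U\Pi_{j+1}$. This is a Gaussian observation of $\Pi_{j+1}\theta$ with known precision $\lambda_{j+1}=\|(\Gamma_{j+1}-\Gamma_j)A\|^2$. The three properties persist, and
$$m_{j+1}\sim N(0,\lambda_{j+1}\tau_j^2\tau_{j+1}^2\Pi_{j+1}). \tag{2}$$

**Step 2: the remainder becomes centered.** Run $j_*=\lceil1/\delta\rceil+2$ stages. All bounds in this step hold w.h.p.

Initially $a_0^2\le20c_*\Delta^2$. Both $h_\omega$ are nonnegative on $\{\varphi_a\le n^\delta\varphi_0\}$. For small $c_*$, they have absolute mass at most $n^{-5}$ outside this set. After the first split, all tumor patches lie in a group of size about $3n^{1-\delta}$. Hence $\lambda_1\le Cn^{1+\delta}\pi^2$.

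For $j\ge1$, (2) gives $a_j^2\le C\ell^2(1+\lambda_j)/p$. As long as $\lambda_j\le1+n\bar\pi^2$, this makes $|a_j|\ell=o(1)$. Then $0\le h_\omega\le2\varphi_0$ on $[-\ell,\ell]$, with absolute mass at most $n^{-5}$ outside. At every stage we restrict $h_\omega$ to the indicated set and normalize, at a total variation cost of $o(1)$.

Each later split roughly halves every group. Thus all sizes stay above $n^{1-2\delta}$, and all densities stay below $\bar\pi$. Suppose that a group with size $n_g$ and total $k_g$ has a child with size $n'$ and total $k'$. Binomial concentration gives
$$|k'-k_gn'/n_g|\le C\ell\,(k_g|a_j|+\sqrt{k_g}).$$
Summing over the children,
$$\lambda_{j+1}=\sum\frac{(k'-k_gn'/n_g)^2}{n'}\le C\ell^2(n\bar\pi^2a_j^2+\bar\pi)\le n^{-\delta}(1+\lambda_j).$$
This closes the induction and yields $\lambda_{j_*}=O(n^{-\delta})$. By (2), $\|m_{j_*}\|^2/\tau_{j_*}^2\le2\lambda_{j_*}\Delta^2\to0$. We may therefore replace $m_{j_*}$ by zero, at a total variation cost of $o(1)$.

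**Step 3: the reduction.** Draw $(\theta,A,W)$ and generate all revealed quantities, which takes polynomial time. Apply Lemma 1 to the planted clique instance, obtaining a matrix $O$. Use $(I-\Gamma_{j_*})O\Pi_{j_*}$ as the unrevealed part of $U$.

Under $H_1$, this produces the real law of $(W,U)$, up to error $o(1)$. Under $H_0$, it produces, up to error $o(1)$, the law $Q'$ in which the remainder is projected noise. By Hypothesis PC, it suffices to show that the test accepts with $Q'$-probability $o(1)$.

**Step 4: comparison with noise.** Define $Q''$ by changing two conditional laws at each stage of $Q'$.

- Draw $x_i$ from $\varphi_0$, and set $\omega_i=1$ with probability $q_0h_1(x_i)/\varphi_0(x_i)$, clipped to $[0,1]$.
- Replace the Gaussian observation by projected noise.

Keep all other conditional laws of the revealed quantities, extending them arbitrarily where they are undefined. Under $Q''$, the matrix $U$ is assembled from fresh noise on successively chosen orthogonal subspaces. Hence $(W,U)$ has the noise law.

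We now bound $\log(dQ'/dQ'')$ under $Q'$. The bits are exchangeable within each group. A group of size $n_g$ with $n'$ ones therefore contributes at most
$$o(1)-\log\mathbb P\{\mathrm{Bin}(n_g,q_0)=n'\}\le o(1)+\log(n_g+1)+\frac{(n'-q_0n_g)^2}{n_gq_0(1-q_0)} .$$
W.h.p. $|n'-q_0n_g|\le k_g+\ell\sqrt{n_gq_0}$. Each Gaussian observation has conditional Kullback–Leibler divergence at most $\lambda_j\Delta^2/2$, by convexity. It contributes at most $\ell(1+\lambda_j\Delta^2)$ w.h.p., by Markov's inequality.

The total is thus at most $\mathcal E/2$ w.h.p. The test accepts with $Q'$-probability at most $o(1)+e^{\mathcal E/2}e^{-\mathcal E}=o(1)$. ∎

## Appendix C. Simulating the Pathologist

### C.1. Gaussian Smoothing

**Lemma 2.** *Let $q\le f\le2$ with $0<q\le1/2$. Put $D=\log(2/q)$ and $G(y)=\mathbb Ef(y+\sigma Z)$. Then*
$$\|\nabla\log G\|\le\sqrt{2D}/\sigma,\qquad\|\nabla^2\log G\|_F\le CD/\sigma^2 .$$
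*If $y\sim N(y_0,t^2I)$, then $\log\{G(y)/\mathbb EG(y)\}$ has mean in $[-Dt^2/\sigma^2,0]$ and is sub-Gaussian with variance proxy $2Dt^2/\sigma^2$.*

*Proof.* Tilt the law of $Z$ by $f(y+\sigma Z)$. Let the tilted law have mean $m$ and covariance $V$, with eigenvalues $\nu_i$. Its divergence from $N(0,I)$ is at most $D$. Since Gaussians maximize entropy, it is at least
$$\tfrac12\|m\|^2+\tfrac12\sum_i(\nu_i-1-\log\nu_i).$$
Now use $\nabla\log G=m/\sigma$, $\nabla^2\log G=(V-I)/\sigma^2$, and $\nu-1-\log\nu\ge c\min\{|\nu-1|,(\nu-1)^2\}$. The last claim follows from Gaussian concentration for Lipschitz functions and Jensen's inequality. ∎

### C.2. The Transfer Principle

In the real experiment, a rule $s$ yields one of three outcomes:

- an annotated tumor patch, with density $\pi s\phi_\theta$;
- an annotated normal patch, with density $(1-\pi)s\phi_0$;
- an unannotated patch, with density $(1-s)f_\theta$.

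The *blind experiment* keeps the first outcome. With the remaining probability $1-\pi P_\theta s$, it draws from the other two, with densities proportional to $(1-\pi)s\phi_0$ and $(1-s)\phi_0$. This conditional law does not involve $\theta$.

In both experiments, $\theta$ follows the prior. Call an event *negligible* if its probability is at most $e^{-cT}$ for some $c>0$. Note that $T\asymp p/\ell^3$.

**Proposition 2.** *Under the conditions of Proposition 1, consider an efficient one-pass design that stops annotating at $J$ tumor patches.*

*(i) If finding $J$ tumor patches is negligible in the blind experiment, it has probability $o(1)$ in the real one.*

*(ii) If $\{P_\theta\psi\ge\varepsilon,\ P_0\psi\le\pi/\varepsilon\}$ is negligible in the blind experiment for every $\varepsilon>0$, each such event has probability $o(1)$ in the real one.*

*(iii) Under (C2), $\mathrm{Adv}(\Psi)\to0$ in probability in the real experiment.*

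*Proof.* We construct a test of $(W,U)$. Form two averages $\widehat\theta$ and $\check\theta$, from $J$ references each. Average the other $6J$ references in pairs. Split each such average into $R=\lceil\ell^3\rceil$ increments by an independent Brownian bridge. Given $\theta$, this supplies $3JR$ independent $N(\theta/R,I/(2R))$ increments. Reserve the last $n$ rows of $U$ for part (iii).

**Step 1: an ideal run.** For the current rule $s$, put $f=s+n^{-3}$ and $t_k=1-k/R$. Define
$$g_k(x)=\mathbb Ef\big(x+t_k\theta+\sqrt{(1+t_k)/2}\,Z\big).$$
Thus $g_k(x)=\mathbb Eg_{k+1}(x+\xi)$ for an increment $\xi$. For each patch, toss a coin with heads probability $\pi g_0(0)$.

On heads, start from $x_0=0$. For $k=0,\dots,R-1$, take unused increments $\xi$ until one is accepted, and set $x_{k+1}=x_k+\xi$. The acceptance probability is
$$\frac{g_{k+1}(x_k+\xi)}{2g_k(x_k)},\quad\text{clipped to }[1/5,4/5]. \tag{3}$$
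Then draw $x$ from $N(x_R,I/2)$ tilted by $f$, using rejection sampling. Report $x$ as an annotated tumor patch with probability $s(x)/f(x)$, and abort otherwise. This is a sampler for a Doob transform. Etesami, Mahloujifar and Mahmoody (2020) use a related steering by estimated conditional probabilities.

On tails, choose between the following two moves by a fair coin, and repeat until something is reported.

- Take an unused row $x$ of $U$, and report it as unannotated with probability $1-s(x)$.
- Draw $x\sim\phi_0$, and report it as normal with probability $(1-\pi)s(x)$.

Abort if a supply is exhausted or a loop exceeds $n^4$ trials.

By Lemma 2, the logarithm of $g_{k+1}(x_k+\xi)/g_k(x_k)$ has mean and variance proxy $O(\ell^{-2})$. Clipping therefore affects a mass of at most $e^{-c\ell^2}$. Without clipping, the transition densities telescope, and $x$ has density $f\phi_\theta/g_0(0)$. Each transition uses about two increments on average, and each patch uses at most $1+o(1)$ rows on average. Two conclusions follow.

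- Under the real law, w.h.p. the run does not abort. The joint law of $\theta$ and the design's transcript is within $o(1)$ of the real experiment.
- Under the noise law, restrict to runs with no clipping and no abort. The resulting measure of $\theta$ and the transcript is at most twice the law of the blind experiment.

**Step 2: a computable run.** Only the heads probabilities and (3) involve $\theta$ explicitly. Replace $g_k$ in them by
$$\widehat g_k(x)=\mathbb E_Zf\big(x+t_k\widehat\theta+\sqrt{(1+t_k)/2-t_k^2/J}\,Z\big).$$
Its mean over $\widehat\theta$ is $g_k(x)$. Define $\check g_k$ in the same way from $\check\theta$. We evaluate both by $n^{12}$ Monte Carlo draws. Each estimate lies in $[n^{-3},2]$, and has relative error at most $n^{-2}$ except with probability $e^{-n}$. These errors are absorbed in all bounds below.

Call a finished run *valid* if the following conditions hold:

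- it did not abort;
- every ratio $\widehat g_{k+1}/\widehat g_k$ encountered lies in $[1/2,3/2]$;
- the sum of $\pi\widehat g_0(0)$ over the patches is at most $J\ell$;
- $|\log\widehat g_k-\log\check g_k|\le n^{-\delta}$ at every point evaluated.

The ideal run is independent of $(\widehat\theta,\check\theta)$ given $\theta$, and has at most $J+1$ heads. By Lemma 2 and Markov's inequality, it is valid w.h.p. under the real law.

**Step 3: the two runs have divergence $O(\log n)$.** Let $\mathcal K$ and $\widehat{\mathcal K}$ be the laws of the ideal and computable runs given $(\theta,W,U)$. We claim that, under the real law,
$$\mathbb E\,\mathrm{KL}(\mathcal K\,\|\,\widehat{\mathcal K})\le C\ell. \tag{4}$$
By the chain rule, it suffices to sum the divergences of the coins along an ideal run. We may average over $\widehat\theta$ with that run fixed.

Write $d_k=\log(\widehat g_k/g_k)$. By Lemma 2, its mean and variance proxy are $O(\ell/J)$. The first coin for a patch therefore has expected divergence at most $C\pi g_0(0)\ell/J$. These coins contribute $O(\ell)$ in total.

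For the coins in (3), put $D_k=\nabla\log g_k$ and $\widehat D_k=\nabla\log\widehat g_k$. Both have norm at most $C\sqrt\ell$. The Hessian bound and the Gaussian Poincaré inequality give $\mathbb E\|\widehat D_k-\mathbb E\widehat D_k\|^2\le C\ell^2/J$. Also $D_k=\mathbb E(e^{d_k}\widehat D_k)$. Hence
$$\mathbb E\|\widehat D_k-D_k\|^2\le C\ell^2/J .$$
A proposed move from $x$ to $x'$ has divergence at most $C\{d_{k+1}(x')-d_k(x)\}^2$. Since $\nabla_{\widehat\theta}\,d_k=t_k\widehat D_k$, a second use of the Poincaré inequality bounds its expectation by
$$\frac CJ\,\|t_{k+1}D_{k+1}(x')-t_kD_k(x)\|^2+\frac{C\ell^2}{J^2}.$$
Every proposal is accepted with probability at least $1/5$. We may thus sum over accepted moves only, at the cost of a factor of five.

Along the exact Doob transform, $D_k(x_k)$ is a martingale, because $\nabla g_k(x)=\mathbb E\nabla g_{k+1}(x+\xi)$. It is bounded by $C\sqrt\ell$, so its expected quadratic variation is $O(\ell)$. The factors $t_k$ and the clipping do not change this order. Each tumor patch therefore contributes $O(\ell/J+R\ell^2/J^2)=O(\ell/J)$. This proves (4).

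**Step 4: the test under the real law.** Suppose that one of the conclusions is false. Then the corresponding event has probability at least $c_0>0$ along a subsequence. In (iii), this event is $\{\mathrm{Adv}\ge\varepsilon\}$ for some $\varepsilon>0$. Call a valid run *successful* if, respectively:

(i) it finds $J$ tumor patches;

(ii) its classifier has estimated $P_\theta\psi\ge\varepsilon/2$ and estimated $P_0\psi\le2\pi/\varepsilon$;

(iii) the averages of $\Psi$ over $N$ slides of reserved rows and over $N$ fresh noise slides differ by at least $\varepsilon/2$.

In (ii), the first estimate is $\check g_0(0)$ with $s=\psi$, and the second is obtained by Monte Carlo.

The ideal run is successful with probability at least $c_0-o(1)$. By (4), with probability at least $c_0/5$, the inputs satisfy both $\mathcal K(\text{success})\ge c_0/2$ and $\mathrm{KL}\le4C\ell/c_0$. For such inputs, the data processing inequality gives
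$$\widehat{\mathcal K}(\text{success})\ge\exp\{-2(\mathrm{KL}+\log2)/c_0\}\ge n^{-C'} .$$
Our test performs $n^{C'+1}$ computable runs on the same inputs, and accepts if any is successful. Its acceptance probability under the real law does not tend to zero.

**Step 5: the test under the noise law.** In (iii), the reserved rows are independent noise. A run is then successful with probability at most $2e^{-cN}$.

Consider (i) and (ii). The vector $\check\theta$ is used only after a run has finished. By Lemma 2, all its estimates have logarithmic error at most $n^{-\delta}$, except with probability $\exp(-pn^{-3\delta})$. Outside this exception, a valid run has $|d_k|\le3n^{-\delta}$ throughout, and (3) is never clipped. Its probability under $\widehat{\mathcal K}$ is then at most
$$\exp\{Cn^{-\delta}J(R+\ell)\}=e^{o(T)}$$
times its probability under $\mathcal K$. By Step 1 and the assumption on the blind experiment, success therefore has probability at most $\exp(-pn^{-3\delta})+e^{-cT}$. In (ii), we use that assumption with $\varepsilon/3$.

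A union bound over the runs gives acceptance probability at most $e^{-\mathcal E}$ in all three cases. This contradicts Proposition 1. ∎

## Appendix D. Proofs of Theorems 3 and 4

By Proposition 2, it remains to study the blind experiment. We discard negligible events without further mention, including $\{\theta\notin\Theta\}$. Write $\Lambda=\phi_\theta/\phi_0$ and $q=B_0/(n\ell)$. Then $\log(2/q)=(1+o(1))L$.

### D.1. How Much a Rule Can Enrich

For a fixed rule $s$, the prior mean of $P_\theta s$ is the integral of $s$ under $N\{0,(1+\Delta^2/p)I\}$. This density is $(1+o(1))\phi_0$ on $\{|\|x\|^2-p|\le\ell\sqrt p\}$, and has mass $o(q)$ elsewhere. Lemma 2 therefore gives, uniformly in $s$ and in $y>0$ bounded away from zero,
$$\mathbb P_{\rm prior}\{P_\theta s+q>e^y(P_0s+q)\}\le\exp\{-(1-o(1))\,y^2T\Delta^2/4\}. \tag{5}$$

Now let $s$ be chosen from a transcript. Compare the transcript's law given $\theta$ with any law not involving $\theta$. On the event that the log-likelihood ratio is at most $I$, the probability bound (5) is multiplied by at most $e^I$.

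For a first comparison, use the law that reports a tumor patch from $\phi_0$ with probability $1/n$ at each step. Otherwise it uses the $\theta$-free conditional law of the blind experiment. After $j$ tumor patches, the likelihood ratio is at most $3n^j\prod\Lambda(X_i)$, where the product runs over those patches.

Since $P_\theta\Lambda=e^{\|\theta\|^2}$, the expectation of $\prod\{n^{-2r-2}\Lambda(X_i)\}$ at any step is at most $(1+1/n)^n$. By Markov's inequality and a union bound, the log-likelihood ratio is at most $C(j+1)\ell+T$ at all steps. Consequently, for each deterministic $v\ge1$, every rule or classifier chosen after at most $vT$ tumor patches satisfies
$$P_\theta s\le e^{C\sqrt v}(P_0s+q). \tag{6}$$
The constant $C$ does not depend on $c_*$.

### D.2. Proof of Theorem 3

Apply (6) to $\psi$ with $v=J/T$. This gives
$$P_\theta\psi\le n^{C\sqrt{c_*}}(P_0\psi+q).$$
Both $\pi$ and $q$ are polynomially small. For small $c_*$, the events in Proposition 2(ii) are therefore negligible. If $F_1(\psi)\ge\varepsilon$, then $P_\theta\psi\ge\varepsilon/2$ and $P_0\psi\le4\pi/\varepsilon$. Thus $F_1\to0$ in the real experiment. Proposition 2(iii) gives the slide-level claim. ∎

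### D.3. Proof of Theorem 4

Write the budget as $bB_0$, and stop annotating at $J$ tumor patches. We show that reaching $J$ is negligible in the blind experiment. By Proposition 2(i), the stopped and original designs then agree w.h.p. in the real experiment, so Theorem 3 applies.

Fix a small $\kappa>0$. We use the Chernoff bounds for sums of adapted indicators. If the count or its compensator is at most $x$, the other exceeds $(1+\kappa)x$ with probability at most $e^{-c\kappa^2x}$.

Step $i$ uses an annotation with probability at least $(1-\pi)^2P_0s_i$. Since $nq=o(B_0)$, we obtain
$$\pi\sum_i(P_0s_i+q)\le(1+\kappa)bT. \tag{7}$$
The probability of finding a tumor patch at step $i$ is $\pi P_\theta s_i$. Hence, for deterministic $y\ge0$, the steps with $P_\theta s_i\le e^y(P_0s_i+q)$ yield at most
$$(1+\kappa)^2e^y\,bT\quad\text{tumor patches.} \tag{8}$$

**Part (c).** Until more than $T$ tumor patches have been found, (6) allows $y=C$. If $b$ is a small constant, (8) is below $T$. The count therefore never reaches $T$, and $T<J$.

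**Part (a).** The first rule $s^{(1)}$ is independent of $\theta$ in the blind experiment. By (5), we may take $y=\kappa$. Round 1 thus yields at most $(1+C\kappa)bT$ tumor patches. This is below $J\asymp\ell^2T$ when $b=c\ell^2$ and $c$ is small.

**Part (b).** Here $b=2(1-\varepsilon)\ell_K^2$. We need a sharper bound on the information gained in round 1. Observe that
$$P_\theta(s^{(1)}\Lambda^\kappa)=e^{\kappa(1+\kappa)\|\theta\|^2/2}\,P_{(1+\kappa)\theta}\,s^{(1)} .$$
The argument for (5), applied to $(1+\kappa)\theta$, gives $P_{(1+\kappa)\theta}s^{(1)}\le2(P_0s^{(1)}+q)$. Given such $\theta$ and $s^{(1)}$, the process
$$\prod_{\text{tumor patches found}}\Big\{\Lambda(X_i)^\kappa e^{-\kappa(1+\kappa)\|\theta\|^2/2}\Big\}\cdot\exp\Big\{-2\pi\sum_{\text{steps}}(P_0s^{(1)}+q)\Big\}$$
is a nonnegative supermartingale during round 1. It therefore stays below $e^T$. By (7) and the count from part (a),
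$$\sum_{\text{tumor patches in round 1}}\log\Lambda(X_i)\le(1+C\kappa)\frac{bT\|\theta\|^2}{2}+\frac{CbT}{\kappa}.$$

Now compare with the blind experiment at $\theta=0$. The steps without a tumor annotation contribute at most $2\pi\sum_iP_0s_i=O(bT)$ to the log-likelihood ratio. Since $\Delta\to\infty$, the total is at most $(1+C\kappa)bT\Delta^2/2$. By (5), the second rule satisfies the condition for (8) with
$$y=(1+C\kappa)\sqrt{2b}\le(2-\varepsilon/2)\,\ell_K,$$
provided that $\kappa$ is small enough.

Let $V_kT$ be the number of tumor patches found in the first $k$ rounds. By (8), $V_2\le\ell_{K-1}^{\,2-\varepsilon/3}$. Suppose that $V_k\le\ell_{K+1-k}^{\,2-\varepsilon/3}$ for some $2\le k<K$. Then (6) and (8) give
$$V_{k+1}\le V_k+2b\exp\big(C\ell_{K+1-k}^{\,1-\varepsilon/6}\big)\le\ell_{K-k}^{\,o(1)} .$$
By induction, $V_K\le\ell^{\,2-\varepsilon/3}=o(J/T)$. The design does not reach $J$, which completes the proof. ∎
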